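\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cond}{Condition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Prob{\mathbf{P}}
\def\Gr{\mathrm{Gr}}
\def\cN{\mathcal{N}}
\def\cO{\mathcal{O}}
\def\cH{\mathcal{H}}
\def\cW{\mathcal{W}}

\title{On the Exponential Gap between Least-Squares and\\ Trace-Based Off-Policy Temporal-Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study off-policy evaluation with $n$ linear features, and ask whether an algorithm that stores a few weight vectors and eligibility traces can use data about as efficiently as least-squares temporal-difference learning (LSTD). We allow the algorithm $k$ vectors, unlimited scalar memory and unlimited computation, and require only that it treat all orthonormal coordinate systems alike. This covers gradient and emphatic TD, Retrace, $\lambda$-parameters chosen from the Euclidean norms of traces, and low-rank versions of LSTD. For every horizon $H$ with $(H+1)(5k+13)\le n$, we construct a problem with an exactly linear value function, nearly orthonormal features and importance sampling ratios at most $2$, on which every such algorithm needs $\Omega(2^H)$ transitions to predict even the sign of the value function. Plain importance sampling attains this bound up to a factor $O(n)$. On the same problem, when $2^H\gg n$, LSTD finds the exact solution from $16n$ transitions with high probability, and two vectors suffice to learn from $O(nH)$ on-policy transitions. The gap is therefore $2^{\Omega(n/k)}$, and polynomial sample complexity requires $\Omega(n/\log n)$ vectors.
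\end{abstract}

\section{Introduction}

We consider the problem of evaluating a target policy from one stream of transitions generated by another policy, using a linear combination of $n$ features. Temporal-difference (TD) algorithms for this problem are of two kinds. LSTD accumulates an $n\times n$ matrix and solves a linear system (Bradtke and Barto, 1996; Yu, 2012). Incremental algorithms keep a few vectors, namely weights and eligibility traces, and so need only $O(n)$ memory. Much of the research on off-policy learning has aimed to make algorithms of the second kind stable and data-efficient (Sutton et al., 2009, 2016; Munos et al., 2016), or to approach the efficiency of LSTD with an intermediate number of vectors (Ghavamzadeh et al., 2010; Gehring et al., 2016; Pan et al., 2017).

Our starting point is the work of Yu, Mahmood and Sutton (2018). They enlarged the design space of TD in three ways: the parameter $\lambda$ may depend on the length of the trace, it may depend on a memory state summarizing the history, and several traces may be kept at once. They analyzed and tested these schemes with LSTD, with a view to gradient-based implementations and to richer uses of the memory states. This suggests taking all three freedoms to their limit. With $k$ vectors, arbitrary memory states, and arbitrary rules based on the lengths of the vectors and the angles between them, how close can an algorithm come to LSTD?

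We show that it can be exponentially far away. There are problems that LSTD solves exactly from $O(n)$ transitions, whatever its $\lambda$-parameters, and on which every algorithm of this kind needs $2^{\Omega(n/k)}$ transitions (Theorem~\ref{thm-main} and Corollary~\ref{cor-main}). The features in these problems represent the value function exactly and are well conditioned under both policies. The gap is caused by off-policy sampling, since two vectors are enough to learn quickly from on-policy data.

The proof rests on a simulation argument. The feature differences in our problem vary on many widely separated scales. We show that two rounds of learning can be imitated by one round of a learner that has the same number of vectors and is relieved of the coarsest scale (Lemma~\ref{lem-merge}). Each scale thus doubles the time needed. The argument also gives an exponential lower bound for streaming linear regression (Corollary~\ref{cor-reg}).

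We note that the lower bound concerns algorithms that are equivariant under orthogonal changes of coordinates. It does not cover methods that act on individual coordinates, such as those with one stepsize per feature (see Remark~\ref{rem-cond}).

Section~\ref{sec-2} defines the class of learners, compares our result with earlier ones, and states the separation. Section~\ref{sec-3} proves the lower bound. Appendix~A contains the proofs of two lemmas on Gram matrices.

\section{Off-Policy TD Learning with Few Vectors}\label{sec-2}

We recall the setting in Section~\ref{sec-2.1}, define the learners in Section~\ref{sec-2.2}, and give the main result in Section~\ref{sec-2.3}.

\subsection{Preliminaries}\label{sec-2.1}

A target policy $\pi$ and a behavior policy $\pi^o$ induce two Markov chains on the same state space. We observe the chain $\{S_t\}$ induced by $\pi^o$ through its feature vectors $\phi_t=\phi(S_t)\in\R^n$. With each transition we also observe a reward $R_t$, a discount factor $\gamma_{t+1}=\gamma(S_{t+1})$, and the importance sampling ratio $\rho_t$, which is the likelihood ratio of the transition under $\pi$ and $\pi^o$. The quantity to be learned is
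$$ v_\pi(s)=\E^\pi_s\big[\textstyle\sum_{t\ge0}\gamma_1\cdots\gamma_t\,R_t\big].$$
Off-policy LSTD forms the traces $e_0=\phi_0$ and $e_t=\lambda_t\gamma_t\rho_{t-1}e_{t-1}+\phi_t$, and solves
\begin{equation}\label{eq-lstd}
 M_t\theta=b_t,\qquad M_t=\sum_{i<t}\rho_i\,e_i(\phi_i-\gamma_{i+1}\phi_{i+1})^\top,\qquad b_t=\sum_{i<t}\rho_i\,e_iR_i .
\end{equation}
We let $\lambda_t\in[0,1]$ be any function of the history up to time $t$.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. We write $\Gr(Z_1,\ldots,Z_m)$ for the Gram matrix of all the columns of $Z_1,\ldots,Z_m$. A matrix is \emph{standard Gaussian} if its entries are independent $\cN(0,1)$ variables. All spaces are standard Borel, and all functions are measurable.

\subsection{Learners with $k$ Vectors}\label{sec-2.2}

\subsubsection{Formulation and Examples}

A \emph{$k$-vector learner} holds a matrix $Z_t\in\R^{n\times k}$ and a memory state $y_t$, on whose size there is no limit. It starts from $Z_0=0$ and a fixed $y_0$. At each transition it draws $(y_{t+1},Z_{t+1})$ from an arbitrary stochastic kernel, given
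$$ (y_t,\ Z_t,\ \phi_t,\ \phi_{t+1},\ R_t,\ \gamma_{t+1},\ \rho_t). $$
Its prediction at a state with feature vector $\phi$ is an arbitrary function $\hat v(y_t,Z_t,\phi)$. We impose one requirement, which is part of the definition.

\begin{cond}[Equivariance]\label{cond-eq}
For every orthogonal matrix $O$, replacing $Z_t,\phi_t,\phi_{t+1}$ by their images under $O$ changes the conditional law of $(y_{t+1},Z_{t+1})$ into that of $(y_{t+1},OZ_{t+1})$. Moreover, $\hat v(y,OZ,O\phi)=\hat v(y,Z,\phi)$.
\end{cond}

\begin{ex}[Incremental algorithms]
TD($\lambda$), Retrace and emphatic TD use two vectors, and gradient TD uses three. The scaling scheme of Yu et al.\ (2018, Example 2.1) determines $\lambda_t$ from $\|e_{t-1}\|$ and adds no vector, while a composite scheme adds one vector for each further trace. Momentum, averaging and a target copy of the weights each add one vector. The stepsizes, emphases and $\lambda$-parameters may be tuned in any way from the scalars and inner products seen so far, since all of these can be recorded in $y_t$. \qed
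\end{ex}

\begin{ex}[Algorithms of intermediate size]
A replay buffer of $m$ transitions, a rank-$m$ truncation of $M_t$, and a Gaussian sketch of dimension $m$ each use $O(m)$ vectors. LSTD itself can be run with $n+1$ vectors: store a uniformly random orthonormal basis and the solution, and keep the coordinates of everything else in $y_t$. \qed
\end{ex}

\subsubsection{Comparison with Previous Work}

Lower bounds that are exponential in the horizon are known for off-policy evaluation with a realizable value function (Wang et al., 2021; Jia et al., 2024). They are statistical bounds, which hold for LSTD as well. They therefore do not distinguish the two kinds of TD algorithms. In our problem a short trajectory already determines the value function.

The usual lower bounds for first-order methods do not give our result either. For linear equations they cannot exceed $O(n)$ matrix-vector products, because the conjugate gradient method terminates while using only a few vectors. A streaming learner cannot imitate that method, since it never meets the same matrix twice.

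Among bounds that count bits of memory, Raz (2016) proved that learning parities takes quadratic memory or exponentially many samples. For linear equations over the reals the known gaps are much smaller. With isotropic Gaussian data and subquadratic memory, accuracy $\delta$ requires $\Omega(n\log\log(1/\delta))$ samples (Sharan et al., 2019), a bound recently improved to $\Omega(n\log(1/\delta))$ (OpenAI, 2026). Sharan et al.\ also raised the question of whether ill-conditioned data force larger gaps. Blanchard (2024) proved very large lower bounds for memory-limited convex feasibility, where the algorithm queries an adversarial separation oracle. Our model is incomparable with these, as it permits unlimited scalar memory but requires equivariance. We know of no earlier superpolynomial lower bound for learning real linear equations from random data with limited memory, in either model.

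Several ingredients of our proof have precedents. Rotational invariance was used for lower bounds by Ng (2004). Kelner et al.\ (2022) studied problems with well-separated scales, and gave linear-memory algorithms whose cost grows exponentially with the number of scales. Blanchard (2024) used nested subproblems that must be solved repeatedly. The decomposition of a Wishart matrix after adaptive queries is related to that of Braverman et al.\ (2020), and the idea of eliminating rounds comes from communication complexity (Miltersen et al., 1998).

\subsection{Separation Result}\label{sec-2.3}

Fix integers $k,H\ge1$ and $n\ge(H+1)(5k+13)$, and put
\begin{equation}\label{eq-par}
 K=k+2,\qquad L=n^3\,4^H,\qquad \epsilon=L^{-8}.
\end{equation}
Split the coordinates into consecutive blocks, $\R^n=V_1\oplus\cdots\oplus V_{H+1}$, with $\dim V_j=5K+3$ for $j\le H$. Then $\dim V_{H+1}\ge5K+3$. Let $\Sigma$ be the diagonal covariance matrix that gives the coordinates in $V_j$ the standard deviation $\epsilon^j$, except for the very last coordinate, which has standard deviation $\epsilon^{H+2}$. Let $\theta^*$ be the last coordinate vector.

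A state is a pair $(h,\phi)$, consisting of a \emph{stage} $h\in\{0,\ldots,H\}$ and its feature vector $\phi\in\R^n$. The discount factor is $0$ at stage $0$ and $1$ elsewhere. A \emph{start state} is a state $(0,\phi)$ with an independently drawn $\phi\sim\cN(0,I)$, and $S_0$ is such a state. The dynamics are as follows.
\begin{itemize}
\item At a stage $h<H$ there are two actions. \emph{Advancing} draws an independent $x\sim\cN(0,\Sigma)$, yields the reward $x^\top\theta^*$, and leads to $(h+1,\phi-x)$. \emph{Quitting} yields the reward $0$ and leads to a start state.
\item At stage $H$ the reward is $\phi^\top\theta^*$, and the next state is a start state.
\end{itemize}
The target policy always advances. The behavior policy chooses between the two actions with a fair coin.

We call a learner \emph{accurate at time $t$} if the first column $\theta_t$ of $Z_t$ satisfies $\|\theta_t-\theta^*\|\le1/2$ with probability at least $0.9$.

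\begin{thm}\label{thm-main}
The problem above has the following properties.
\begin{itemize}
\item[\rm(i)] $v_\pi(s)=\phi(s)^\top\theta^*$ for all $s$, and $\rho_t\le2$. Under either policy, $I\preceq\E[\phi_t\phi_t^\top]\preceq2I$ for all $t$.
\item[\rm(ii)] For any choice of the $\lambda$-parameters, the LSTD equation (\ref{eq-lstd}) at time $t=16n$ has $\theta^*$ as its unique solution with probability at least $1-e^{-n/4}-16n\,2^{-H}$.
\item[\rm(iii)] There is a $2$-vector learner that is accurate after $4n(H+1)$ transitions of $\pi$, and also after $400n\,2^H$ transitions of $\pi^o$.
\item[\rm(iv)] Let $S^*$ be a start state independent of the data. For every $k$-vector learner and every number $t$ of transitions of $\pi^o$,
\begin{equation}\label{eq-main}
 \Prob\Big(\hat v\big(y_t,Z_t,\phi(S^*)\big)\cdot v_\pi(S^*)>0\Big)\le\frac12+\frac{t+1}{2^H}.
\end{equation}
\end{itemize}
\end{thm}

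\begin{cor}\label{cor-main}
Let $n\ge10k+26$, and take $H=\lfloor n/(5k+13)\rfloor-1$. Then no $k$-vector learner is accurate before time $2^{H-2}-1$. If $k=o(n/\log n)$, this time is superpolynomial in $n$, while LSTD is exact at time $16n$ with probability tending to one.
\end{cor}

\begin{proof}
If $\|\theta_t-\theta^*\|\le1/2$, the angle between $\theta_t$ and $\theta^*$ is at most $30^\circ$. The prediction $\phi(S^*)^\top\theta_t$ then has the correct sign with probability at least $5/6$. For an accurate learner the left side of (\ref{eq-main}) is thus at least $3/4$, so $t+1\ge2^{H-2}$. If $k=o(n/\log n)$, then $H/\log n\to\infty$, and the last assertion follows from part (ii).
\end{proof}

We prove the first three parts of the theorem now, and part (iv) in Section~\ref{sec-3}.

\begin{proof}[Proof of Theorem~\ref{thm-main}(i)--(iii)]
(i) Under $\pi$, the rewards from $(h,\phi)$ to the end of the episode telescope to $\phi^\top\theta^*$. The ratio $\rho_t$ is $2$ on advancing, $0$ on quitting, and $1$ at stage $H$. Given that the stage is $h$, the feature vector has law $\cN(0,I+h\Sigma)$, and $H\epsilon^2\le1$.

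(ii) Whenever $\rho_i\neq0$, we have $R_i=(\phi_i-\gamma_{i+1}\phi_{i+1})^\top\theta^*$. Hence $M_t\theta^*=b_t$, and it suffices to show that $M_t$ is invertible. Being at stage $H$ requires $H$ consecutive advances, so
\begin{equation}\label{eq-lock}
 \Prob(\text{stage $H$ is reached before time $t$})\le t\,2^{-H}.
\end{equation}
Outside this event, the matrix changes only on advances, each of which adds $2e_ix^\top$ for a new nondegenerate Gaussian vector $x$. Almost surely this does not lower the rank, because a nonzero minor of $M_i$ becomes a nonzero polynomial in $x$.

At a start state, $e_i=\phi_i$ is also Gaussian and independent of $M_i$. If $M_i$ is singular, then almost surely $e_i$ lies outside its column space and $x$ lies outside its row space, so an advance raises the rank. Now group the $16n$ coins into $8n$ consecutive pairs. Each pair reads ``quit, advance'' with probability $1/4$, and then produces an advance from a start state. By the Chernoff bound, fewer than $n$ pairs do so with probability at most $e^{-n/4}$.

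(iii) The learner stores $\theta$ and the first feature vector $u$ of the current episode. When an episode ends without quitting, its total reward is $G=u^\top\theta^*$, and the learner replaces $\theta$ by $\theta+(G-u^\top\theta)u/\|u\|^2$. This projects the error onto a uniformly random hyperplane. The norm of the error therefore never increases, and after $4n$ complete episodes its mean square is $(1-1/n)^{4n}\le e^{-4}$. It then exceeds $1/2$ with probability at most $4e^{-4}<0.08$.

Under $\pi$, these episodes take $4n(H+1)$ transitions. Under $\pi^o$, the expected time per complete episode is $2^{H+1}-1$. By Markov's inequality, they take more than $400n\,2^H$ transitions with probability at most $0.02$.
\end{proof}

\begin{rem}[About the problem]
The stationary mean of the TD($0$) matrix is $(I+H\Sigma)/(2^{H+1}-1)$. It is positive definite and small, which explains why TD($0$) is slow. No calculation of this kind can prove the theorem, because LSTD has the same mean matrix.

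LSTD succeeds by exploiting equations that hold exactly, with coefficients as small as $\epsilon^{H+2}=2^{-O(H^2+H\log n)}$. The separation thus concerns noise-free problems at high precision. Reward noise of constant size would preserve part (iv) but not part (ii).

The continuous state space is only a convenience. Draw $m$ independent sequences $(\phi,x_1,\ldots,x_H)$ in advance, and let each episode and the state $S^*$ use one of them chosen uniformly. This gives a random problem with $m(H+1)$ states. Its data can be coupled to ours unless some sequence is chosen twice, so parts (ii) and (iv) hold for it with an additional error probability of at most $(t+2)^2/m$. \qed
\end{rem}

\begin{rem}[About Condition~\ref{cond-eq}]\label{rem-cond}
The condition cannot simply be dropped, since the learner could then store $M_t$ in its memory state. One would have to replace it by a bound on the number of bits, and we do not know whether the exponential lower bound survives this change. In particular, the theorem says nothing about diagonal preconditioning or coordinatewise truncation of traces. \qed
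\end{rem}

\section{Batch Learners and the Elimination of Rounds}\label{sec-3}

We now prove Theorem~\ref{thm-main}(iv). Section~\ref{sec-3.1} introduces a more powerful kind of learner, which is preserved by our induction. Section~\ref{sec-3.2} states a lower bound for it and derives the consequences, and Section~\ref{sec-3.3} proves that bound.

\subsection{Batch Learners}\label{sec-3.1}

For $1\le j\le H+1$, let $W_j=V_j\oplus\cdots\oplus V_{H+1}$. A \emph{sample of depth $j$} is $\epsilon^{-j}$ times the $W_j$-component of a vector $x\sim\cN(0,\Sigma)$. Its \emph{label} is $\xi=\epsilon^{-H-2}x^\top\theta^*$, which has law $\cN(0,1)$. All coordinates of a sample have variance at most $1$.

For $j\le H$, a sample of depth $j$ has the form $(g,\epsilon x')$. Here $g$ is standard Gaussian in $V_j$, and $x'$ is an independent sample of depth $j+1$ with the same label. A sample of depth $H+1$ has the form $(g,\epsilon\xi)$, with $g$ standard Gaussian and independent of $\xi$.

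Let $z$ be a \emph{test vector}, with law either $\cN(0,I)$ or $\cN(0,\Sigma)$. A \emph{batch learner} of depth $j$ and batch size $N\ge K$ controls a matrix $Z$ with $K$ columns in $W_j$, whose entries it does not see. Initially the first column is the $W_j$-component of $z$ and the other columns are zero. A \emph{round} has four steps.
\begin{itemize}
\item[(a)] A matrix $X$ is drawn, whose $N$ columns are new independent samples of depth $j$. The learner is shown $Z^\top Z$, $Z^\top X$ and the $N$ labels.
\item[(b)] It chooses a matrix $C\in\R^{N\times K}$ with orthonormal columns.
\item[(c)] A new standard Gaussian matrix $\Psi$ with $K$ columns in $W_j$ is drawn. The learner is shown $\Gr(Z,XC,\Psi)$.
\item[(d)] It chooses $K$ linear combinations of the columns of $[Z,XC,\Psi]$, which replace $Z$.
\end{itemize}
The memory state $y$ records everything shown, together with the learner's private random numbers. All choices are functions of $y$. We take these functions to be defined for every input, including matrices that are not true Gram matrices. After its last round the learner gives an answer, and it \emph{succeeds} if the answer is the sign of $z^\top\theta^*$.

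Note that $C$ is chosen before any inner product between two columns of $X$ is shown. The Gaussian columns in step (c) are used through the following lemma, proved in Appendix~A.

\begin{lem}\label{lem-gram}
Let $Z$ be a fixed $d\times a$ matrix, where $a\ge0$ and $d\ge a+b$. Let $Q$ be a random $d\times b$ matrix such that $\Gr(Z,Q)$ is nonrandom and the law of $Q$ is invariant under all orthogonal maps that fix the columns of $Z$. Let $\Psi$ be a standard Gaussian $d\times b$ matrix. Then $Q$ has the same law as $[Z,\Psi]B$, where $B$ is a function of $\Gr(Z,Q)$ and $\Gr(Z,\Psi)$ only.
\end{lem}

\subsection{Lower Bound for Batch Learners}\label{sec-3.2}

\begin{thm}\label{thm-batch}
A batch learner of depth $1$, with batch size $K$ and $2^H$ rounds, succeeds with probability at most $1/2+2^{-H}$.
\end{thm}

We derive two consequences before giving the proof.

\begin{proof}[Proof of Theorem~\ref{thm-main}(iv)]
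We may assume that $t+1\le2^H$, since otherwise (\ref{eq-main}) is trivial. Replace the observed rewards at stage $H$ by $0$. By (\ref{eq-lock}), this changes the probability in (\ref{eq-main}) by at most $t\,2^{-H}$. It remains to simulate the modified process exactly by a batch learner with $z=\phi(S^*)$ and $t+1$ rounds, the remaining rounds being idle.

The $K=k+2$ columns hold $z$, the current feature vector $\phi_i$ and the matrix $Z_i$. The batch learner always takes $C=I$. It keeps track of the stage and tosses the coins of $\pi^o$ privately. In its first round it takes a column of $\Psi$ as $\phi_0$.

Each later round simulates one transition. On an advance, $x$ is $\epsilon$ times the first column of $X$, and the reward is $\epsilon^{H+2}$ times its label. On a move to a start state, $\phi_{i+1}$ is the first column of $\Psi$. In both cases step (c) reveals the Gram matrix of $P=[Z_i,\phi_i,\phi_{i+1}]$.

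Two matrices with the same Gram matrix differ by an orthogonal map. By Condition~\ref{cond-eq}, the conditional law of $\big(y_{i+1},\Gr(P,Z_{i+1})\big)$ therefore depends on $P$ only through $\Gr(P)$, and the batch learner can draw this pair privately. Given the pair, the law of $Z_{i+1}$ is invariant under the orthogonal maps that fix $P$. By Lemma~\ref{lem-gram}, a matrix with this law can be formed in step (d) from $P$ and $k$ unused columns of $\Psi$.

Finally, $\hat v(y_t,Z_t,z)$ is a function of $y_t$ and $\Gr(Z_t,z)$, so the batch learner can answer with its sign. Theorem~\ref{thm-batch} gives (\ref{eq-main}).
\end{proof}

The second consequence concerns linear regression. This is the special case in which $\gamma_t=0$, $\rho_t=1$ and the feature vectors are independent.

\begin{cor}\label{cor-reg}
Let the feature vectors be independent with law $\cN(0,\Sigma)$, and let the response to $\phi$ be $\epsilon^{-H-2}\phi^\top\theta^*$. After fewer than $2^H$ examples, a $k$-vector learner predicts the sign of a new response with probability at most $1/2+2^{-H}$, although $n$ examples determine the regression vector almost surely.
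\end{cor}

\begin{proof}
Use the preceding simulation with $z\sim\cN(0,\Sigma)$, taking each feature vector to be $\epsilon$ times the first column of $X$ and its response to be the label.
\end{proof}

The condition number $\kappa$ of $\Sigma$ satisfies $\log\kappa=O(H^2+H\log n)$. For $H\ge\log n$, the number of examples needed is thus $\exp(\Omega(\sqrt{\log\kappa}))$.

\subsection{Proof of Theorem~\ref{thm-batch}}\label{sec-3.3}

Let $\cW_p(q)$ denote the Wishart law, which is the law of $G^\top G$ for a standard Gaussian $q\times p$ matrix $G$. We use the following facts, for which see Appendix~A.

\begin{lem}\label{lem-wish}
Let $S\sim\cW_p(q)$ with $q\ge p+3$. Then $\E[S^{-1}]=I/(q-p-1)$. For every symmetric matrix $\Delta$, the total variation distance between the laws of $S$ and $S+\Delta$ is at most $p\|\Delta\|/2$.
\end{lem}

The main step is the next lemma. Its idea is that two rounds create too few vectors to cancel the Gaussian components in the coarsest block. Those components mask what the finer components of the samples contribute to the inner products among the new vectors.

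\begin{lem}\label{lem-merge}
Let $j\le H$ and $K\le N\le K2^H$. For every batch learner of depth $j$ with batch size $N$ and $2r$ rounds, there is a batch learner of depth $j+1$ with batch size $2N$ and $r$ rounds whose success probability is smaller by at most $5r/L$. Its answer uses nothing that is shown after step (a) of its last round.
\end{lem}

\begin{proof}
We call the new learner the \emph{simulator}. It represents a pair $(y,Z)$ of the original learner by keeping $y$ and the $V_j$-component of $Z$ in its memory state, and by using the $W_{j+1}$-component $Z'$ of $Z$ as its own matrix. It sets up the initial pair by drawing the $V_j$-component of $z$ privately.

Fix any pair $(y,Z)$, and let $(y^+,Z^+)$ be the result of two rounds. We shall produce this result in one round of the simulator, up to a total variation error of $5/L$. Coupling the $r$ pairs of rounds one after another, for each value of $z$, then proves the lemma. By (\ref{eq-par}) we have $K\le n/10$ and $L\ge10n^2N$, which we use freely.

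\smallskip\noindent\emph{Step 1: What the two rounds reveal.}
Write $V_j=E\oplus F$ orthogonally, where $E$ has dimension $K$ and contains the $V_j$-components of the columns of $Z$. Then $F$ has dimension $q=4K+3$, and $Z$ has no component in $F$. For the rounds $i=1,2$, let
$$ Y_i=[X_i,\Psi_i],\qquad J_i=\mathrm{diag}(C_i,I_K),\qquad U_i=Y_iJ_i .$$
The matrix $J_i$ has $2K$ orthonormal columns. Denote the components of $Y_i$ in $E$, $F$ and $W_{j+1}$ by $Y_i^E$, $G_i$ and $D_i=[\epsilon X_i',\Psi_i']$, respectively. These components are independent, and $G_1,G_2$ are standard Gaussian $q\times(N+K)$ matrices.

Let $\cH$ consist of the private random numbers used in the two rounds and the matrices $Y_i^E,X_i',\Psi_i'$. This is all the randomness except $G_1$ and $G_2$. Let $\cO$ be the following function of $\cH$:
$$ \cO=\big(\text{private random numbers},\ \text{labels},\ Y_1^E,\ Y_2^E,\ Z'^\top X_1',\ Z'^\top X_2',\ \Gr(Z',\Psi_1',\Psi_2')\big).$$
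Put $S=J_1^\top G_1^\top G_1J_1$ and $T=J_1^\top G_1^\top G_2$, and define $A=(A_1,A_2,A_3)$ by
\begin{equation}\label{eq-A}
\begin{gathered}
 A_1=S+J_1^\top D_1^\top D_1J_1,\qquad A_2=T+J_1^\top D_1^\top D_2,\\
 A_3=J_2^\top\big(G_2^\top G_2+D_2^\top D_2\big)J_2 .
\end{gathered}
\end{equation}
These are the matrices $U_1^\top U_1$, $U_1^\top Y_2$ and $U_2^\top U_2$ with the contributions of $E$ removed.

The products $Z^\top Y_i$ are functions of $\cO$, and the columns held after the first round are linear combinations of those of $[Z,U_1]$. It follows that $J_1$ is a function of $\cO$, and that $J_2$ is a function of $(\cO,A_1,A_2)$. Likewise $y^+$, $\Gr(Z^+)$ and the $E$-component of $Z^+$ are functions of $(\cO,A)$. The $W_{j+1}$-component of $Z^+$ is
\begin{equation}\label{eq-deep}
 Z'B_0+[X_1',X_2']B_1+[\Psi_1',\Psi_2']B_2,
\end{equation}
where $B_0,B_1,B_2$ are functions of $(\cO,A)$ with $K$ columns each.

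It remains to describe the $F$-component of $Z^+$. Its Gram matrix is $\Gr(Z^+)$ minus the Gram matrices of the other two components. Applying an orthogonal map of $F$ to both $G_1$ and $G_2$ preserves their law, leaves $(\cH,A)$ unchanged, and applies the same map to this component. Given $(\cH,A)$, the component therefore has the orthogonally invariant law with that Gram matrix, which is unique by Lemma~\ref{lem-gram}. We have thus described a stochastic kernel that produces $(y^+,Z^+)$ from $(\cH,A)$. We extend it to all inputs by setting the $F$-component to zero when the required Gram matrix is not positive semidefinite.

\smallskip\noindent\emph{Step 2: A surrogate for the two rounds.}
Define $\tilde A$ by (\ref{eq-A}), with each $D_i$ replaced by $\tilde D_i=[0,\Psi_i']$ and with $J_2$ computed from $(\cO,\tilde A_1,\tilde A_2)$. The \emph{surrogate result} is obtained by applying the kernel of Step 1 to $(\cH,\tilde A)$. In particular, the true matrices $X_i'$ still appear in (\ref{eq-deep}). The distance between the laws of the true and surrogate results is at most the distance between the laws of $(\cH,A)$ and $(\cH,\tilde A)$.

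\smallskip\noindent\emph{Step 3: The surrogate is within $5/L$ of the truth.}
The expected squared Frobenius norm of $[X_i',\Psi_i']$ is at most $2nN$. Except with probability $1/L$, both of these matrices thus have norm at most $L$. Fix a value of $\cH$ for which this holds. Then
$$ \|D_i^\top D_l-\tilde D_i^\top\tilde D_l\|\le\beta:=2\epsilon L^2=2L^{-6},\qquad i,l\in\{1,2\}. $$

Given $\cH$, the matrix $G_1J_1$ is standard Gaussian, so $S\sim\cW_{2K}(q)$. Given also $G_1$, the columns of $T$ are independent with law $\cN(0,S)$. Let $\Pi$ be the orthogonal projection onto the range of $G_1J_1$. Then $G_2^\top\Pi G_2=T^\top S^{-1}T$, and $(I-\Pi)G_2$ is conditionally independent of $T$. Since $J_2$ is determined by $(\cH,S,T)$ and has orthonormal columns,
\begin{equation}\label{eq-A3}
 A_3=S'+J_2^\top\big(T^\top S^{-1}T+D_2^\top D_2\big)J_2,
\end{equation}
where $S'\sim\cW_{2K}(2K+3)$ is independent of $(S,T)$. The same description holds for the surrogate, whose variables we denote by $\tilde S$ and $\tilde T$. We couple $A$ and $\tilde A$ one matrix at a time, using maximal couplings.

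By Lemma~\ref{lem-wish}, we can make $A_1=\tilde A_1$ except with probability $K\beta$, and then $\|S-\tilde S\|\le\beta$. The same lemma gives $\E[\mathrm{tr}\,S^{-1}]\le1$, so $\|S^{-1}\|\le L$ except with probability $1/L$. Suppose that both events hold. Since $\beta L\le1/2$, we have $\|\tilde S^{-1}\|\le2L$.

The columns of $A_2$ and of $\tilde A_2$ are now independent Gaussian vectors, with covariances $S$ and $\tilde S$ and with means at distance at most $\beta$. The eigenvalues of $S^{-1}\tilde S$ have the form $1+u_l$ with $|u_l|\le\beta L$. The Kullback--Leibler divergence of a surrogate column from the true one is therefore at most
$$ \tfrac12\textstyle\sum_{l=1}^{2K}\big(u_l-\ln(1+u_l)\big)+\tfrac12L\beta^2\le2KL^2\beta^2 .$$
There are at most $2N$ columns. By Pinsker's inequality, we can make $A_2=\tilde A_2$ except with probability $L^2\beta$. Then $\|T-\tilde T\|\le\beta$, and the two versions of $J_2$ agree.

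The expected squared Frobenius norm of $T$ is $2Kq(N+K)\le L$, so $\|T\|\le L$ except with probability $1/L$. When all the preceding events hold, $\|\tilde T\|\le2L$ and $\|S^{-1}-\tilde S^{-1}\|\le2L^2\beta$. Changing one factor at a time gives
$$ \|T^\top S^{-1}T-\tilde T^\top\tilde S^{-1}\tilde T\|\le L^2\beta+4L^4\beta+4L^2\beta\le9L^4\beta .$$
The two shifts in (\ref{eq-A3}) then differ by at most $10L^4\beta$. By Lemma~\ref{lem-wish}, we can make $A_3=\tilde A_3$ except with probability $10KL^4\beta$. Altogether, the coupling fails with probability at most
$$ 3/L+(K+L^2+10KL^4)\beta\le3/L+L^5\beta=5/L .$$

\smallskip\noindent\emph{Step 4: The simulator produces the surrogate exactly.}
The simulator's batch is $[X_1',X_2']$. In step (a) it is shown $Z'^\top Z'$, the products $Z'^\top X_i'$ and the labels. It draws the rest of $\cO$ privately. This is possible because the rest is independent of the batch, and the law of $\Gr(Z',\Psi_1',\Psi_2')$ depends on $Z'$ only through $Z'^\top Z'$. It also draws $G_1$ and $G_2$. Since $\tilde A$ is a function of $(\cO,G_1,G_2)$, it can now compute the surrogate values of $y^+$, $\Gr(Z^+)$, $B_0,B_1,B_2$ and the $E$-component of $Z^+$.

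In step (b) it chooses $C$ with a range containing that of $B_1$, which has rank at most $K$. The first two terms of (\ref{eq-deep}) are then available in step (d). Consider the third term, conditional on the batch and on $(\cO,G_1,G_2)$. Its law is invariant under the orthogonal maps of $W_{j+1}$ that fix $Z'$, and its joint Gram matrix with $Z'$ is known. As $\dim W_{j+1}\ge2K$, Lemma~\ref{lem-gram} lets the simulator form a matrix with the same conditional law from $Z'$ and the matrix $\Psi$ of its own step (c).

The simulator can thus form (\ref{eq-deep}) in step (d), and it knows the Gram matrix of the outcome from step (c). It then draws the $F$-component privately. This produces the surrogate result. Since $y^+$ was computed directly after step (a), the last assertion of the lemma holds as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-batch}]
Apply Lemma~\ref{lem-merge} for $j=1,\ldots,H$. We obtain a learner of depth $H+1$ with one round and batch size $N=K2^H$. The total loss in success probability is at most $5(2^H-1)/L$.

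Let $z'$ be the $W_{H+1}$-component of $z$. The answer of this learner depends only on $\|z'\|$, $X^\top z'$, the label vector $\xi\in\R^N$ and private random numbers. Write $z'=c\,(f,av)$, where $f$ is a standard Gaussian vector, $v$ is an independent $\cN(0,1)$ variable, $c>0$ is a constant, and $a\in\{1,\epsilon\}$ according to the law of $z$. The correct answer is the sign of $v$.

Given $f$, $|v|$ and $\xi$, this sign is uniform, $\|z'\|$ is fixed, and $X^\top z'/c$ has the law
$$ \cN\big(\pm\epsilon a|v|\,\xi,\ \|f\|^2I\big) $$
with the corresponding sign. By Pinsker's inequality, the two laws are at total variation distance at most $\epsilon|v|\,\|\xi\|/\|f\|$. Since $f$ has dimension at least $3$, we have $\E\|f\|^{-2}\le1$, and the expected distance is at most $\epsilon\sqrt N\le1/L$. The original learner therefore succeeds with probability at most $1/2+5\cdot2^H/L\le1/2+2^{-H}$.
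\end{proof}

\begin{rem}[About the proof]
It is essential that the simulator uses the same number of vectors as the original learner. If it kept all the vectors created in the two rounds, their number would double at each step, and the induction would stop after $O(\log n)$ steps. It avoids this by learning the coefficients in (\ref{eq-deep}) before it has to choose $C$. The batch size does double, but this affects only the required separation between the scales. \qed
\end{rem}

\section{Conclusion}

We have shown that no equivariant rule for setting $\lambda$-parameters, emphases or stepsizes can give an algorithm with few vectors the data efficiency of off-policy LSTD on all problems. When $k$ is below a constant multiple of $n/H$, there is a problem with exact and well-conditioned features on which such algorithms improve on plain importance sampling by at most a factor $O(n)$, whereas LSTD needs only $O(n)$ transitions. The number of vectors needed for polynomial sample complexity is within a logarithmic factor of the number LSTD uses.

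Two questions remain open. The first is whether equivariance can be replaced by a bound on the number of bits of memory. The second is how large the gap can be when the rewards carry noise of constant size.

\section*{Appendix A: Proofs of Lemmas~\ref{lem-gram} and~\ref{lem-wish}}

\begin{proof}[Proof of Lemma~\ref{lem-gram}]
Let $\Pi=I-Z(Z^\top Z)^\dagger Z^\top$, where $\dagger$ denotes the pseudoinverse. Then
$$Q=Z(Z^\top Z)^\dagger Z^\top Q+\Pi Q,$$
and both $(Z^\top Z)^\dagger Z^\top Q$ and $\Gamma=Q^\top\Pi Q$ are functions of $\Gr(Z,Q)$. The orthogonal group of the range of $\Pi$ acts transitively on the matrices that have columns in this range and Gram matrix $\Gamma$. These matrices therefore carry a unique invariant probability measure, which is the law of $\Pi Q$.

The range of $\Pi$ has dimension at least $b$, so $\Psi^\top\Pi\Psi$ is almost surely invertible. The matrix $\Pi\Psi(\Psi^\top\Pi\Psi)^{-1/2}\Gamma^{1/2}$ has Gram matrix $\Gamma$ and an invariant law, and hence has the law of $\Pi Q$. It is a linear combination of the columns of $[Z,\Psi]$, with coefficients determined by $\Gamma$ and $\Gr(Z,\Psi)$.
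\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-wish}]
It is classical that $\E[S^{-1}]=I/(q-p-1)$, and that $S$ has a density $w$ proportional to $\det(S)^{(q-p-1)/2}e^{-\mathrm{tr}(S)/2}$ on the positive definite matrices (Muirhead, 1982, Section 3.2). The exponent of the determinant is at least $1$, so $w$, extended by zero, is locally Lipschitz on the symmetric matrices. Its derivative in the direction $\Delta$ satisfies
$$ \int|\partial_\Delta w|=\tfrac12\,\E\Big|\mathrm{tr}\Big[\big((q-p-1)S^{-1}-I\big)\Delta\Big]\Big|\le\tfrac12(p+p)\|\Delta\| .$$
Integrating along the segment from $0$ to $\Delta$ shows that $w$ and its translate are at $L^1$ distance at most $p\|\Delta\|$. The total variation distance is half of this $L^1$ distance.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Blanchard, M. (2024). Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. In \emph{FOCS}.

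Bradtke, S. J. and Barto, A. G. (1996). Linear least-squares algorithms for temporal difference learning. \emph{Machine Learning}, 22.

Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. (2020). The gradient complexity of linear regression. In \emph{COLT}.

Gehring, C., Pan, Y., and White, M. (2016). Incremental truncated LSTD. In \emph{IJCAI}.

Ghavamzadeh, M., Lazaric, A., Maillard, O., and Munos, R. (2010). LSTD with random projections. In \emph{NIPS}.

Jia, Z., Rakhlin, A., Sekhari, A., and Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.

Kelner, J., Marsden, A., Sharan, V., Sidford, A., Valiant, G., and Yuan, H. (2022). Big-step-little-step: Efficient gradient methods for objectives with multiple scales. In \emph{COLT}.

Miltersen, P. B., Nisan, N., Safra, S., and Wigderson, A. (1998). On data structures and asymmetric communication complexity. \emph{J. Comput. System Sci.}, 57.

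Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.

Munos, R., Stepleton, T., Harutyunyan, A., and Bellemare, M. G. (2016). Safe and efficient off-policy reinforcement learning. In \emph{NIPS}.

Ng, A. Y. (2004). Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance. In \emph{ICML}.

OpenAI (2026). Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math.

Pan, Y., White, A., and White, M. (2017). Accelerated gradient temporal difference learning. In \emph{AAAI}.

Raz, R. (2016). Fast learning requires good memory: A time-space lower bound for parity learning. In \emph{FOCS}.

Sharan, V., Sidford, A., and Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. In \emph{STOC}.

Sutton, R. S., Maei, H. R., Precup, D., Bhatnagar, S., Silver, D., Szepesv\'ari, C., and Wiewiora, E. (2009). Fast gradient-descent methods for temporal-difference learning with linear function approximation. In \emph{ICML}.

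Sutton, R. S., Mahmood, A. R., and White, M. (2016). An emphatic approach to the problem of off-policy temporal-difference learning. \emph{J. Mach. Learn. Res.}, 17.

Wang, R., Foster, D. P., and Kakade, S. M. (2021). What are the statistical limits of offline RL with linear function approximation? In \emph{ICLR}.

Yu, H. (2012). Least squares temporal difference methods: An analysis under general conditions. \emph{SIAM J. Control Optim.}, 50.

Yu, H., Mahmood, A. R., and Sutton, R. S. (2018). On generalized Bellman equations and temporal-difference learning. \emph{J. Mach. Learn. Res.}, 19. arXiv:1704.04463.
\par}

\end{document}
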